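# Sparse Recovery with Iterated Decision Stumps: The Optimal Dependence on Dynamic Range

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision stumps are a cheap way to find the $s$ active features among $p$ in an additive model with monotone components. The known guarantee, due to Banihashem, Hajiaghayi and Springer, treats each component as noise for the others. If the noise level is $\sigma_w$ and components can be $K$ times larger than the weakest signal $g$, it requires order $(\sigma_w^2/g^2+sK^2)\log p$ samples. We show that alternating stumps with monotone fits reduces this, for parameters polynomial in $p$, to order
$$\Big(\frac{\sigma_w^2}{g^2}+K\sqrt{\log K}+s\log^3K\Big)\log p+sK^{2/3}\log^{1/3}p .$$
The algorithm runs in nearly linear time, is given none of the model parameters, and needs only a first moment of the noise. We also prove a lower bound for all algorithms. For polynomial sparsity, it matches up to a constant when $K\ge\log^2p$, and up to a factor $(\log\log p)^4$ otherwise.

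## 1 Introduction

A simple way to select features with trees is to fit one split per feature and keep the features whose splits reduce the variance most. This procedure is called DStump (Kazemitabar et al. 2017). Banihashem, Hajiaghayi and Springer (2023), henceforth BHS, proved that it succeeds with $O(s\log p)$ samples when the $s$ active components are monotone and of comparable strength, and the noise does not dominate.

When the strengths differ, their bound grows with the square of the ratio between the strong and the weak components. We call this ratio the dynamic range. In a model known to be linear the cost can be avoided, because a strong component can be estimated accurately and subtracted. A monotone component has infinitely many parameters, so part of it survives subtraction even without noise.

This paper determines how much of the cost is necessary. The exponent of the dynamic range in the main term falls from $2$ to $2/3$, and the exponent of $\log p$ falls from $1$ to $1/3$. Neither can be lowered further.

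Section 2 summarizes the results and Section 3 reviews earlier work. Section 4 describes the algorithm, Section 5 states the theorems, and Section 6 proves the upper bound. The appendix contains one deferred estimate and the lower bounds.

## 2 Our Results

We observe $n$ independent samples from the model
$$Y_i=\sum_{k\in S}f_k(X_{ik})+W_i,\qquad S\subseteq[p],\quad |S|=s\ge1. \tag{1}$$
The $X_{ik}$ are i.i.d. uniform on $(0,1)$. The noise variables $W_i$ are i.i.d., independent of $X$, and satisfy $\mathbb E|W_i|\le\sigma_w$. Each $f_k$ is monotone in an unknown direction and nonconstant, with sub-Gaussian norm $\|f_k(U)\|_{\psi_2}\le\sigma_k$ for uniform $U$. The goal is to recover $S$.

**Definition 2.1.** The *gap* of an active feature is
$$g_k=\mathbb E[f_k(U)\mid U>\tfrac12]-\mathbb E[f_k(U)\mid U<\tfrac12].$$
We write
$$g=\min_{k\in S}|g_k|,\qquad \kappa=\max_{k\in S}\frac{\sigma_k}{|g_k|},\qquad A=\sum_{k\in S}\Big(\frac{\sigma_k}{g}\Big)^{2/3}.$$

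Let $\delta\in(0,1/2)$ be the allowed failure probability, and put $L=\log(np/\delta)$. The main theorem of BHS says that, for Gaussian noise, DStump with the optimal split succeeds when
$$n\gtrsim\Big(\frac{\sigma_w^2}{g^2}+\sum_{k\in S}\frac{\sigma_k^2}{g^2}\Big)L. \tag{2}$$
For the median split, $\log(p/\delta)$ replaces $L$. Our contributions are the following.

- We give a nearly linear time algorithm whose sample size is governed by $\sum_k(\sigma_k/g)^{2/3}$ in place of $\sum_k(\sigma_k/g)^2$. Its requirement never exceeds (2) by more than a constant factor, and it can be smaller by a polynomial factor.
- We prove a lower bound that holds for all algorithms and at every noise level, including zero. For polynomial sparsity and dynamic range at least $\log^2p$, the two bounds agree up to a constant.
- We show that every rule which scores features one at a time against $Y$ pays the quadratic cost in (2). A sharper analysis of DStump itself therefore cannot give our bound.

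## 3 Related Work

Kazemitabar et al. (2017) introduced DStump and proved an $O(s^2\log p)$ bound. Klusowski and Tian (2021) analyzed the optimal split in linear and nonparametric models. The closest work is BHS, from which we take the model and the gap parameter. All three papers study a single pass of marginal scoring. Kazemitabar, Amini and Talwalkar (2019) studied the spread of the coefficients in marginal linear regression, and their sample bound is also quadratic in that spread.

The ingredients of our algorithm have precedents. Screening on residuals was proposed by Fan and Lv (2008), and for additive models by Fan, Feng and Song (2011). Monotone backfitting is due to Bacchetti (1989). Fang and Meinshausen (2012) gave a sparse version and proved its numerical convergence. Ndaoud and Tsybakov (2020) obtain optimal selection in linear models by subtracting a pilot fit and testing on fresh data. Using a fresh batch for each contraction step is familiar from the golfing scheme of Gross (2011).

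For Sobolev components, Wahl (2014) analyzes a search over all candidate supports. At smoothness one, his condition contains a term $s^{3/2}K\log^4p$, where $K$ is the ratio of the Sobolev radius to the smallest component norm. His class and signal measure differ from ours. Sadhanala and Tibshirani (2019) and Tan and Zhang (2019) give prediction bounds for additive models of bounded variation. Gamarnik and Gaudio (2019) treat sparse monotone regression without additivity. We know of no earlier result giving the optimal dependence on dynamic range in model (1).

Our fitting lemma is a robust form of the isotonic risk bounds of Zhang (2002) and Chatterjee, Guntuboyina and Sen (2015). Its proof uses the offset Rademacher complexity of Liang, Rakhlin and Sridharan (2015). Our lower bound uses Fano's inequality as in Wainwright (2009). It also uses random functions that imitate noise, as in variance estimation (Shen et al. 2020), and distances from a row to a span, as in random matrix theory (Tao and Vu 2010).

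## 4 Algorithm Description

### 4.1 Notation and Problem Setup

The letters $C,c$ denote positive universal constants that may change from line to line. We put $\operatorname{clip}(z)=\max(-1,\min(1,z))$ and $\phi(\kappa)=\kappa\sqrt{\log(e+\kappa)}$. The norm $\|\cdot\|_2$ of a function is that of $L^2(0,1)$.

The bound $\|f(U)\|_{\psi_2}\le\sigma$ means $\mathbb Ee^{f(U)^2/\sigma^2}\le2$. It implies $\mathbb Ef(U)^2\le\sigma^2$ and $\Pr(|f(U)|\ge y)\le2e^{-y^2/\sigma^2}$. In particular $|g_k|\le2\sigma_k$, so $\kappa\ge1/2$ and $A\ge s/2$.

We use three standard inequalities.

**(P1)** (Hoeffding 1963.) If $B_i\in[-1,1]$ are independent and $w$ is a unit vector, then $\Pr(|\sum_iw_i(B_i-\mathbb EB_i)|>x)\le2e^{-x^2/2}$. For equal weights this also holds under sampling without replacement.

**(P2)** (Chernoff.) A sum of independent $[0,1]$-valued variables with total mean $\mu$ exceeds $2\mu+x$ with probability at most $e^{-x}$. It falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

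**(P3)** (Talagrand; see Bousquet 2002.) Consider a class of functions bounded by $1$ in absolute value, with variances at most $r^2$. Let $G$ be the supremum over the class of the true mean minus the mean on $m$ i.i.d. points. With probability at least $1-e^{-x}$, we have $G\le2\mathbb EG+C(r\sqrt{x/m}+x/m)$.

### 4.2 The Iterated Stump Algorithm

Given points $(U_i,B_i)_{i\le m}$, sort them by $U_i$ and split after position $\ell$, where $1\le\ell<m$. Let $\bar B_{\rm left}$ and $\bar B_{\rm right}$ be the two leaf means, and set
$$D_\ell=\sqrt{\ell(m-\ell)/m}\,\big(\bar B_{\rm right}-\bar B_{\rm left}\big).$$
The impurity decrease of this split is $D_\ell^2/m$, so the optimal stump maximizes $|D_\ell|$. Note that $D_\ell$ is the inner product of $B$ with a unit vector.

**Algorithm 1.** The input is $X$, $Y$ and $\delta$.

1. Put $j_0=\lceil\log_2n\rceil$. For $j=1,\dots,j_0$, reserve a batch of $m_j=\lfloor n/(4j^2)\rfloor$ pairs of rows $(i,i')$, using no row twice.
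2. Put $\Delta=\max_iY_i-\min_iY_i$. Let $\mathcal G$ be the set of integer powers of two in $[\delta\Delta/n^3,\ n\Delta]$.
3. For each $T\in\mathcal G$, set all $\hat f_k=0$ and run rounds $j=j_0,\dots,1$. Round $j$ uses batch $j$ and the scale $t=4^{j-1}T$. It does the following for all $k\in[p]$ in parallel.
   - **Subtract.** Using the previous round's fits, compute $R_i=Y_i-\sum_{l\ne k}\hat f_l(X_{il})$, and likewise $R_{i'}$.
   - **Test.** Put $B_i=\operatorname{clip}\big((R_i-R_{i'})/(3t)\big)$ and fit the optimal stump to $(X_{ik},B_i)$. *Flag* $k$ if $\max_\ell|D_\ell|>6\sqrt L$.
   - **Fit.** If $k$ is not flagged, its new fit is $0$. Otherwise draw independent $V_i\sim\mathrm{Unif}(-6t,6t)$. The new $\hat f_k$ minimizes $\sum_i|R_i+V_i-\hat f_k(X_{ik})|$ over functions that are monotone in the direction of the stump.
4. Return every feature that was flagged in round $j=1$ for some $T$.

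The batches fit in the sample because $\sum_j2m_j\le\pi^2n/12$. Each fit is extended as a step function with jumps only at its design points.

Clipping stops a few badly fitted samples from hiding a weak feature. The added variables $V_i$ give the absolute loss curvature whatever the noise distribution is.

A monotone least absolute deviation fit on $m$ points takes $O(m\log m)$ operations (Ahuja and Orlin 2001). Since $|\mathcal G|\le1+\log_2(n^4/\delta)$, the total cost is $O(np\log n\cdot\log(n/\delta))$.

## 5 Main Results

### 5.1 Linear Design

We begin with the special case $f_k(x)=\beta_kx$. Write $\beta_{\min}=\min_{k\in S}|\beta_k|$.

**Theorem 5.1.** *In the linear model, Algorithm 1 returns $S$ with probability at least $1-\delta$ if*
$$n\ge C\Big(\frac{\sigma_w^2}{\beta_{\min}^2}+\sum_{k\in S}\Big|\frac{\beta_k}{\beta_{\min}}\Big|^{2/3}\Big)L.$$

The corresponding bound of BHS has exponent $2$ in the sum. Methods that assume linearity can avoid these ratios altogether, but Algorithm 1 makes no such assumption. Theorem 5.1 follows from the next theorem with $g_k=\beta_k/2$ and $\sigma_k=2|\beta_k|$.

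### 5.2 Additive Design

**Theorem 5.2.** *There is a universal constant $C_0$ such that, in model (1), Algorithm 1 returns $S$ with probability at least $1-\delta$ whenever*
$$n\ge C_0\Big[\Big(\frac{\sigma_w^2}{g^2}+\phi(\kappa)+s\log^3\Big(e+\frac As\Big)\Big)L+A\,L^{1/3}\Big]. \tag{3}$$

We have $s\log^3(e+A/s)\le CA$. Both $A$ and $\phi(\kappa)$ are at most $C\sum_k\sigma_k^2/g^2$, because $\sigma_k/g\ge1/2$. So (2), with a suitable constant, implies (3).

For an example of the gain, take $\sigma_w^2=sg^2$ and let half of the components have $\sigma_k=sg$, with the rest no larger. Then (2) asks for order $s^3L$ samples, while (3) asks for order $s^{5/3}L^{1/3}+sL\log^3s$.

The algorithm uses each column only through its ordering. Theorem 5.2 therefore holds for independent features with any continuous marginals, after composing $f_k$ with the quantile function. This is the same reduction as in BHS.

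### 5.3 Lower Bounds

Fix $g>0$ and $\sigma_w\ge0$. Let $\mathcal F(s,K)$ be the class of models (1) with $\mathcal N(0,\sigma_w^2)$ noise and exactly $s$ nondecreasing components, each satisfying $g_k\ge g$ and $\|f_k(U)\|_{\psi_2}\le Kg$. An algorithm *succeeds* on this class if it returns $S$ with probability at least $3/4$ in every such model. It may know $s$, $K$, $g$ and $\sigma_w$.

**Theorem 5.3.** *Let $p$ exceed a universal constant, let $\log p\le s\le p/2$, and let $K\ge8$. Every algorithm that succeeds on $\mathcal F(s,K)$ needs*
$$n\ge c\Big[\frac{\sigma_w^2}{g^2}\log p+K\sqrt{\log K}\,\log s+sK^{2/3}\log^{1/3}p+\frac{s\log(p/s)}{\log\log p}\Big].$$
*If the algorithm scores each feature from its own column and $Y$ alone and returns the best $s$, it needs $n\ge c(\sigma_w^2/g^2+sK^2)\log p$.*

Let $n^*$ be the least sample size at which some algorithm succeeds on $\mathcal F(s,K)$.

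**Corollary 5.4.** *Fix $\theta\in(0,1/2)$. Suppose that $p$ is large, $p^\theta\le s\le p^{1-\theta}$, $8\le K\le p^{1/\theta}$ and $\sigma_w/g\le p^{1/\theta}$. Put*
$$N=\Big(\frac{\sigma_w^2}{g^2}+K\sqrt{\log K}\Big)\log p+sK^{2/3}\log^{1/3}p.$$
*If $K\ge\log^2p$, then $n^*\asymp N$. Otherwise*
$$N+\frac{s\log p}{\log\log p}\ \lesssim\ n^*\ \lesssim\ N+s\log p\,(\log\log p)^3.$$
*The constants depend only on $\theta$, and Algorithm 1 attains the upper bounds.*

*Proof.* Take $\delta=1/4$. At the stated sample sizes, $L$, $\log s$ and $\log(p/s)$ are all of order $\log p$. Also $\kappa\le K$ and $A\le sK^{2/3}$. If $K\ge\log^2p$, then $\log^3K\cdot\log p\le CK^{1/3}\log p\le CK^{2/3}\log^{1/3}p$. Now apply Theorems 5.2 and 5.3. ∎

## 6 Proofs

This section proves Theorem 5.2. The plan is to show that each round shrinks the typical size of the residual by a factor of four, until the weakest feature becomes visible.

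Taking $C_0$ large makes $n$ and $n/L$ as large as we need. In particular, $m_j\ge n/(8j^2)\ge2$ for all $j\le j_0$.

For a monotone $f$ and $0<u\le1/2$, let $H(u)=|f(1-u)-f(u)|$. This function is nonincreasing. We write $H_k$ when $f=f_k$. The first lemma says that a gap cannot come entirely from the extreme tails.

**Lemma 6.1.** *For $k\in S$, we have $H_k(u)\le2\sigma_k\sqrt{\log(2/u)}$. If $\omega=c/\phi(\kappa)$ with $c$ small enough, then $\int_\omega^{1/2}H_k\ge g/4$.*

*Proof.* Assume that $f_k$ is nondecreasing. If $y=f_k(1-u)>0$, then $u\le\Pr(f_k(U)\ge y)\le2e^{-y^2/\sigma_k^2}$. The same argument bounds $-f_k(u)$, which proves the first claim. It follows that
$$\int_0^\omega H_k\le C\kappa|g_k|\,\omega\sqrt{\log(2/\omega)}\le|g_k|/4.$$
Since $\int_0^{1/2}H_k=|g_k|/2$, the second claim follows. ∎

Inactive features are controlled regardless of the quality of the current fits.

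**Lemma 6.2.** *Fix $T^*>0$. With probability at least $1-\delta/4$, no inactive feature is flagged in any round of a run with $T\in\mathcal G\cup\{T^*\}$.*

*Proof.* Fix $k\notin S$ and a batch of size $m$. Condition on everything except the entries of column $k$ in this batch. This fixes $\mathcal G$ and, for each $T$, the vector $B$ used to test $k$. Column $k$ then sorts $B$ in a uniformly random order.

For $\ell\le m/2$, we have $|D_\ell|\le\sqrt{2/\ell}\,|\sum_{i\le\ell}(B_{(i)}-\bar B)|$, where $\bar B$ is the overall mean. So (P1) gives $\Pr(|D_\ell|>6\sqrt L)\le2e^{-9L}$. The case $\ell>m/2$ is symmetric. Take a union bound over at most $p$ features, $n$ split positions in total, and $8L$ scales. ∎

Call a random variable $Z$ *$t$-concentrated* if $\Pr(|Z-z|\le t)\ge3/4$ for some $z$. The next three lemmas describe one round for one active feature. In them, the data are $m$ pairs of independent copies of $(U,R)$, where $2\le m\le n$ and
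$$R=f(U)+Z.$$
Here $U$ is uniform, $f$ is monotone with $\|f(U)\|_{\psi_2}\le\sigma$, and $Z$ is $t$-concentrated and independent of $U$. By symmetry we take $f$ nondecreasing.

**Lemma 6.3.** *There is a universal constant $C_1$ such that the following hold with probability at least $1-5e^{-3L}$.*

*(a) If the feature is flagged, then the stump is increasing and $\sigma^2m\ge t^2L$.*

*(b) If it is not flagged, then $u\min\{1,H(u)/t\}^2\le C_1L/m$ for all $u\in(0,1/2]$.*

*Proof.* Let $\beta(x)=\mathbb E[B_i\mid U_i=x]$. This function is nondecreasing and bounded by $1$ in absolute value. It has mean zero because $B_i$ is symmetric. Also $|\beta(x)-\beta(x')|\le|f(x)-f(x')|/(3t)$, so $\|\beta\|_2^2\le\sigma^2/(9t^2)$.

Let $\bar D_\ell\ge0$ be the value of $D_\ell$ when each $B_i$ is replaced by $\beta(U_i)$. Apply (P1) conditionally on the $U_i$, and then (P2). With probability at least $1-3e^{-3L}$,
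$$\max_\ell|D_\ell-\bar D_\ell|\le3\sqrt L,\qquad \sum_i\beta(U_i)^2\le\frac{2m\sigma^2}{9t^2}+3L. \tag{4}$$
On this event, $|D_\ell|>6\sqrt L$ forces $D_\ell>0$ and $9L<\bar D_\ell^2\le\sum_i\beta(U_i)^2$. This proves (a).

The inequality in (b) is deterministic, so suppose that it fails at some $u_0$. Then $u=u_0/2\le1/4$ satisfies
$$um\min\{1,H(u)/t\}^2>C_1L/2. \tag{5}$$
After reflecting $(U,R)$ to $(1-U,-R)$ if necessary, we have $f(1-u)-f(1/2)\ge H(u)/2$.

Let $(U',Z')$ belong to the second member of a pair. With probability at least $\frac14\cdot\frac9{16}$, both $U'\in[1/2,3/4]$ and $|Z-Z'|\le2t$. On this event $f(U')$ lies between $f(1/2)$ and $f(1-u)$, so moving $U$ from $1/2$ to $1-u$ raises $B$ by at least $\frac13\min\{1,H(u)/(2t)\}$. The move never lowers $B$. Hence
$$\beta(1-u)-\beta(1/2)\ge c\min\{1,H(u)/t\}.$$

Take $C_1\ge48$. By (P2) and (5), with probability at least $1-2e^{-3L}$, at least $um/2$ of the $U_i$ lie in $[1-u,1)$ and at least $m/4$ lie in $(0,1/2]$. Consider the split whose right leaf holds the top $\lceil um/2\rceil\le m/2$ points. By monotonicity of $\beta$, it has
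$$\bar D_\ell\ge\sqrt{um/4}\cdot\tfrac14\big(\beta(1-u)-\beta(1/2)\big)\ge c\sqrt{C_1L}.$$
For large $C_1$ this exceeds $9\sqrt L$. The feature is then flagged by (4). ∎

We measure fitting errors after truncation at scale $t$, ignoring additive constants:
$$\mathrm{err}_t(h)=\inf_{z\in\mathbb R}\mathbb E\min\{1,(h(U)-z)^2/t^2\}.$$

**Lemma 6.4.** *Let $\tilde f$ be a nondecreasing least absolute deviation fit to $(U_i,R_i+V_i)_{i\le m}$. With probability at least $1-e^{-3L}$,*
$$\mathrm{err}_t(f-\tilde f)\le C\Big[\frac Lm+\Big(\frac{\sigma}{tm}\Big)^{2/3}\Big].$$

The proof is in Appendix A.1. The last two lemmas combine into one bound that covers both outcomes of the test.

**Lemma 6.5.** *On the events of Lemmas 6.3 and 6.4, the fit $\hat f$ produced by the round satisfies*
$$\mathrm{err}_t(f-\hat f)\le C\Big[\frac Lm\log\Big(1+\frac{\sigma^2m}{t^2L}\Big)+\Big(\frac{\sigma}{tm}\Big)^{2/3}\Big].$$

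*Proof.* If the feature is flagged, Lemma 6.3(a) shows that $\hat f=\tilde f$ and that the logarithm is at least $\log2$. Lemma 6.4 then applies.

Otherwise $\hat f=0$. Put $\varepsilon=C_1L/m$ and take $z=f(1/2)$. Lemma 6.1 gives $H(u)^2\le C\sigma^2/\sqrt u$. Together with Lemma 6.3(b), this yields
$$\mathrm{err}_t(f)\le2\int_0^{1/2}\min\Big\{1,\frac{H(u)^2}{t^2}\Big\}du\le2\int_0^1\min\Big\{\frac\varepsilon u,\frac{C\sigma^2}{t^2\sqrt u}\Big\}du.$$
The integral $\int_0^1\min\{1/u,x/\sqrt u\}\,du$ equals $2x$ for $x\le1$ and $2+2\log x$ for $x\ge1$. In both cases it is at most $5\log(1+x)$, which gives the claim. ∎

**Proof of Theorem 5.2.** Put $\eta=1/(20\sqrt{C_1})$. Let $T^*$ be the power of two with
$$\tfrac12\eta g\sqrt{n/L}<T^*\le\eta g\sqrt{n/L}.$$
For large $C_0$, condition (3) gives
$$T^*\ge\max\{g,64\sigma_w\},\qquad \sigma_w+\Big(\sum_k\sigma_k^2\Big)^{1/2}\le\sigma_w+gA^{3/2}\le gn^{3/2}. \tag{6}$$

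*Step 1: the grid contains $T^*$.* By (6), $\mathbb E\Delta\le2gn^{5/2}$. So $\Delta\le8gn^{5/2}/\delta$ with probability at least $1-\delta/4$.

For a lower bound on $\Delta$, fix $k\in S$. Lemma 6.1 gives $H_k(\omega)\ge g/2$. One of $f_k(\omega)$ and $f_k(1-\omega)$ therefore differs from $f_k(1/2)$ by at least $g/4$. It follows that $f_k(X_{1k})-f_k(X_{2k})\ge g/4$ with probability at least $\omega/2$.

The rest of $Y_1-Y_2$ is symmetric and independent of this difference, so $\Pr(Y_1-Y_2\ge g/4)\ge\omega/4$. Using disjoint pairs and (3),
$$\Pr(\Delta<g/4)\le e^{-\omega\lfloor n/2\rfloor/4}\le\delta/4.$$
Since $g\le T^*\le g\sqrt n$, the two bounds on $\Delta$ imply $T^*\in\mathcal G$.

*Step 2: the residuals shrink.* Consider the run with the deterministic value $T=T^*$, and put $t_j=4^{j-1}T^*$. Given the earlier rounds, the residual for feature $k$ on a fresh sample is $f_k(X_k)+Z_k$, where
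$$Z_k=W+\sum_{l\ne k}(f_l-\hat f_l)(X_l)$$
and $f_l=0$ for $l\notin S$. The variable $Z_k$ is independent of $X_k$.

We claim that $Z_k$ is $t_j$-concentrated for every $k\in S$ at the start of round $j$. The claim is conditional on two things holding in all earlier rounds: no inactive feature was flagged, and the events of Lemmas 6.3 and 6.4 occurred for every active feature.

For $j=j_0$ the claim follows from (6) and Markov's inequality, because $t_{j_0}\ge gn^2/4$. Suppose that it holds for $j$, and put $x_k=\sigma_k/g$. We have $\sigma_k^2m_j/(t_j^2L)\le C16^{-j}x_k^2$. Using $1+z^3\le(1+z)^3$ and then Jensen's inequality,
$$\sum_{k\in S}\frac L{m_j}\log\Big(1+\frac{\sigma_k^2m_j}{t_j^2L}\Big)\le\frac{CLj^2}{n}\sum_{k\in S}\log\big(1+2^{-j}x_k^{2/3}\big)\le\frac{CLs}{n}\,j^2\log\Big(1+2^{-j}\frac As\Big).$$
The factor $j^2\log(1+2^{-j}A/s)$ is at most $C\log^3(e+A/s)$. This is immediate for $j\le2\log_2(e+A/s)$, and for larger $j$ the factor is at most $j^22^{-j/2}$.

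For the second term in Lemma 6.5,
$$\sum_{k\in S}\Big(\frac{\sigma_k}{t_jm_j}\Big)^{2/3}\le CA\Big(\frac{j^2\sqrt L}{4^jn^{3/2}}\Big)^{2/3}\le\frac{CAL^{1/3}}{n}.$$
By (3) and Lemma 6.5, the new fits therefore satisfy $\sum_{k\in S}\mathrm{err}_{t_j}(f_k-\hat f_k)<1/520$.

Choose constants $z_l$ such that the independent variables $e_l=(f_l-\hat f_l)(X_l)-z_l$ satisfy $\sum_{l\in S}\mathbb E\min\{1,e_l^2/t_j^2\}\le1/520$. Then:

- Some $|e_l|$ exceeds $t_j$ with probability at most $1/520$.
- The sum $\sum_{l\in S\setminus\{k\}}t_j\operatorname{clip}(e_l/t_j)$ has variance at most $t_j^2/520$. It deviates from its mean by more than $t_j/8$ with probability at most $64/520$.
- By (6), $|W|>t_j/8$ with probability at most $1/8$.

These probabilities sum to $1/4$. So the new $Z_k$ is $(t_j/4)$-concentrated, which completes the induction.

*Step 3: the last round flags every active feature.* In round $1$, put $\varepsilon=C_1L/m_1\le8C_1L/n$. Condition (3) gives $\varepsilon<\omega$. If $k\in S$ were not flagged, Lemma 6.3(b) would give $H_k(u)\le T^*\sqrt{\varepsilon/u}$ for all $u\in[\omega,1/2]$. Then
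$$\int_\omega^{1/2}H_k\le T^*\sqrt{2\varepsilon}\le4\eta\sqrt{C_1}\,g=g/5,$$
which contradicts Lemma 6.1.

It remains to add the failure probabilities. Step 1 fails with probability at most $\delta/2$, and Lemma 6.2 with probability at most $\delta/4$. Applying Lemmas 6.3 and 6.4 conditionally, round by round, costs at most $6sj_0e^{-3L}\le\delta/4$. Outside these events the output is exactly $S$. ∎

## 7 Conclusion

Running stumps on residuals at decreasing scales removes the quadratic cost of unequal signal strengths and keeps the running time nearly linear. The resulting sample size is minimax optimal up to constants for polynomial sparsity and $K\ge\log^2p$. For smaller $K$, a gap of at most $(\log\log p)^4$ remains. We have not optimized the constants or tested the method experimentally. Both the test and the contraction argument use independence of the features, and we leave dependent features open.

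## A Appendix

### A.1 Proof of Lemma 6.4

We first bound the complexity of the bounded perturbations that keep $f$ monotone. Let $\epsilon_i$ be independent random signs.

**Lemma A.1.** *Let $f$ be nondecreasing with $\|f(U)\|_{\psi_2}\le\sigma$, and let $\mathcal B=\{b:|b|\le1,\ f+b\text{ nondecreasing}\}$. For $m\ge2$,*
$$\mathbb E\sup_{b\in\mathcal B}\Big[\frac1m\sum_i\epsilon_ib(U_i)-\frac{\|b\|_2^2}{256}\Big]\le C\Big[\frac{\log m}{m}+\Big(\frac\sigma m\Big)^{2/3}\Big].$$

*Proof.* Put $\nu(I)=m^{-1}\sum_i\epsilon_i\mathbf 1\{U_i\in I\}$. A *final segment* of an interval is an upward closed subset of it, possibly empty.

Fix an interval, and let $Q(\ell)$ be the supremum of $|\nu(I)|$ over its final segments of length at most $\ell$. Doob's inequality, applied conditionally on the $U_i$, gives $\mathbb EQ(\ell)\le2\sqrt{\ell/m}$. It also gives $\mathbb EQ(\ell)^4\le C\ell^2/m^2$ when $\ell\ge1/m$.

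For $0<\alpha\le1$, put $\ell_i=2^i/(\alpha^2m)$. Group the final segments by length and use $(x-y)_+\le x^4/y^3$. This gives
$$\mathbb E\sup_I\big(\nu(I)-\alpha|I|\big)\le\mathbb EQ(\ell_0)+\sum_{i\ge0}\frac{\mathbb EQ(\ell_{i+1})^4}{(\alpha\ell_i)^3}\le\frac C{\alpha m}. \tag{7}$$

It suffices to treat the positive part $b_+$, since the negative part follows by reflection. For $y\in\mathbb R$, define
$$\Gamma_y=\{x:y-1<f(x)\le y\},\qquad I_y=\{x:f(x)\le y<f(x)+b(x)\}.$$
Since $f+b$ is nondecreasing and $b\le1$, the set $I_y$ is a final segment of $\Gamma_y$. Moreover,
$$b_+(x)=\int\mathbf 1_{I_y}(x)\,dy,\qquad b_+(x)^2=2\int(y-f(x))\mathbf 1_{I_y}(x)\,dy.$$
The contribution of $b_+$ is therefore at most $\int\Lambda_y\,dy$, where
$$\Lambda_y=\sup_{I}\Big[\nu(I)-\frac1{128}\int_I(y-f(x))\,dx\Big]$$
and $I$ ranges over the final segments of $\Gamma_y$.

For $0<d\le1$, split $\Gamma_y$ into $\{y-d<f\le y\}$ and a remainder on which $y-f\ge d$. The remainder is empty if $d=1$. Applying Doob's bound to the first part and (7) to the second gives
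$$\mathbb E\Lambda_y\le2\sqrt{\frac{\Pr(y-d<f(U)\le y)}m}+\frac{C\,\mathbf 1\{d<1\}}{dm}.$$
With $d=1$, the levels $|y|<m^{-1/2}$ contribute at most $4/m$.

Next consider the levels $a\le|y|<2a$. Put $P_a=2e^{-a^2/(4\sigma^2)}$, which bounds $\Pr(|f(U)|\ge a/2)$, and choose
$$d=\min\big\{1,\ a/2,\ (a/(mP_a))^{1/3}\big\}.$$
Over these levels, Fubini's theorem gives $\int\Pr(y-d<f(U)\le y)\,dy\le dP_a$. By Cauchy–Schwarz, their contribution is at most
$$C\sqrt{\frac{adP_a}m}+\frac{Ca\,\mathbf 1\{d<1\}}{dm}\le C\Big(\frac am\Big)^{2/3}P_a^{1/3}+\frac{C\,\mathbf 1\{a<2\}}m.$$
Sum over $a=2^im^{-1/2}$ for $i\ge0$. We have $\sum_aa^{2/3}P_a^{1/3}\le C\sigma^{2/3}$, and only $O(\log m)$ values of $a$ are below $2$. ∎

*Proof of Lemma 6.4.* Rescale so that $t=1$. Since $Z$ is $1$-concentrated around some $z$, the density of $Z+V$ is at least $1/16$ on $[z-5,z+5]$. The interval $[z-4,z+4]$ thus has probability at least $1/2$ and contains a median $\mu$.

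The variable $\zeta=Z+V-\mu$ has median zero and density at least $1/16$ on $[-1,1]$. Consequently,
$$\mathbb E\big(|\zeta-x|-|\zeta|\big)\ge x^2/16\qquad\text{for }|x|\le1. \tag{8}$$

Put $r^2=C_2\big(L/m+(\sigma/m)^{2/3}\big)$. Let $G$ be the supremum in (P3) for the functions $|\zeta-b(U)|-|\zeta|$, where $b\in\mathcal B$ and $\|b\|_2\le r$. Symmetrization and contraction (Ledoux and Talagrand 1991) give $\mathbb EG\le2\,\mathbb E\sup_bm^{-1}\sum_i\epsilon_ib(U_i)$ over the same set. By Lemma A.1 and (P3), with probability at least $1-e^{-3L}$,
$$G\le\frac{r^2}{64}+C\Big[\frac Lm+\Big(\frac\sigma m\Big)^{2/3}+r\sqrt{\frac Lm}\Big]<\frac{r^2}{16}, \tag{9}$$
provided $C_2$ is large enough.

Let $h=\tilde f-f-\mu$. We show that $\|\operatorname{clip}(h)\|_2\le r$ on the event (9), which proves the lemma. Suppose not, and choose $\lambda\in(0,1)$ so that $b=\lambda\operatorname{clip}(h)$ has norm $r$. The two functions
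$$f+\operatorname{clip}(h)=\operatorname{median}(f-1,\ \tilde f-\mu,\ f+1),$$
$$\tilde f-\operatorname{clip}(h)=\operatorname{median}(\tilde f-1,\ f+\mu,\ \tilde f+1)$$
are nondecreasing. Taking convex combinations shows that $b\in\mathcal B$ and that $\tilde f-b$ is nondecreasing.

Write $b_i=b(U_i)$ and $h_i=h(U_i)$. Each $b_i$ lies between $0$ and $h_i$. Convexity of the absolute value, followed by optimality of $\tilde f$ against $\tilde f-b$, gives
$$\sum_i\big(|\zeta_i-b_i|-|\zeta_i|\big)\le\sum_i\big(|\zeta_i-h_i|-|\zeta_i-h_i+b_i|\big)\le0.$$
Together with (8), this gives $G\ge r^2/16$, contradicting (9). ∎

### A.2 Random Staircases

From here on we rescale so that $g=1$. The lower bound uses monotone functions with more random steps in total than there are samples.

Suppose that $s\le n\le s^4$ and $d\in\{s-1,s\}$. Let $M$ be the least even integer with $dM\ge100n$, so that $100\le M\le Cn/s$. Give $d$ features the components
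$$f_k(x)=a\big(\lceil Mx\rceil+\xi_{k,\lceil Mx\rceil}\big), \tag{10}$$
where the $\xi_{k,j}$ are i.i.d. with density $2\cos^2(\pi x)$ on $[-1/2,1/2]$. Each such function is nondecreasing, has gap at least $aM/4$, and has sub-Gaussian norm at most $2aM$. It is thus allowed in $\mathcal F(s,K)$ whenever $4\le aM\le K/2$.

Let $\Psi\in\{0,1\}^{n\times dM}$ record which of the $M$ bins each sample occupies in each of the $d$ columns. These components contribute $a\Psi\xi$ to $Y$, plus a vector determined by the $d$ columns. Let $\rho_i$ be the distance from row $i$ of $\Psi$ to the span of the other rows.

**Lemma A.2.** *For large $s$, we have $\sum_{i\le n}\Pr(\rho_i^2<d/4)\le0.01$.*

*Proof.* Center each block of $M$ coordinates in every row. This is an orthogonal projection, so it cannot increase $\rho_i$. Row $i$ becomes $\sum_kz_k$, where the $z_k$ are independent, have mean zero, and lie in different blocks. They satisfy $\|z_k\|^2=1-1/M$ and $\mathbb Ez_kz_k^\top=\Pi_k/M$, where $\Pi_k$ projects onto the centered vectors in block $k$.

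Condition on the other centered rows, and let $P$ project onto their span. The squared distance from the centered row to this span is
$$d(1-1/M)-\sum_kz_k^\top Pz_k-\sum_{k\ne l}z_k^\top Pz_l.$$
The first sum has independent terms in $[0,1]$ and mean at most $n/M\le d/100$. By Hoeffding's inequality, it exceeds $d/4$ with probability at most $e^{-d/10}$.

The second sum has mean zero and variance
$$\frac2{M^2}\sum_{k\ne l}\|\Pi_kP\Pi_l\|_F^2\le\frac{2n}{M^2}.$$
It exceeds $d/4$ with probability at most $32n/(dM)^2$.

If neither sum exceeds $d/4$, then $\rho_i^2\ge d/4$. Summing the two failure probabilities over $i$ gives at most $s^4e^{-(s-1)/10}+0.0032$. ∎

**Lemma A.3.** *For a fair bit $v$ independent of $\xi$ and a fixed vector $w$, the mutual information satisfies $I(v;\xi+vw)\le\pi^2\|w\|^2$.*

*Proof.* Let $q_0$ and $q_1$ be the densities of $\xi$ and $\xi+w$. Bound the relative entropy of each to their average by the $\chi^2$ divergence. This gives
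$$I(v;\xi+vw)\le\frac12\int\frac{(q_0-q_1)^2}{q_0+q_1}\le\int(\sqrt{q_0}-\sqrt{q_1})^2\le\int(w\cdot\nabla\sqrt{q_0})^2.$$
The last step is Cauchy–Schwarz along the shift, which applies because $\sqrt{q_0}$ is Lipschitz.

The function $\sqrt{q_0}$ is a product of factors $\psi(x)=\sqrt2\cos(\pi x)\mathbf 1\{|x|\le1/2\}$. Since $\int\psi\psi'=0$ and $\int(\psi')^2=\pi^2$, the last integral equals $\pi^2\|w\|^2$. ∎

### A.3 Proof of Theorem 5.3

It suffices to prove each of the four terms separately. A lower bound without noise also holds with noise, since an algorithm can add the noise itself.

**The noise term.** Make features $1,\dots,s-1$ active, and call their columns $X^0$. Choose one more active feature $J$ uniformly from $\{s,\dots,p\}$, with $f_J(x)=\mathbf 1\{x>1/2\}$. Put $v_i=f_J(X_{iJ})$.

Given $X^0$, the response depends on $J$ and the other columns only through the independent fair bits $v_i$. For a successful algorithm and large $p$, Fano's inequality therefore gives
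$$\tfrac12\log p\le I(J;Y\mid X)\le I(v;Y\mid X^0). \tag{11}$$
This holds whether the first $s-1$ components are fixed or drawn independently at random. If they all equal $\mathbf 1\{x>1/2\}$ and $\sigma_w>0$, the right side is at most $n/(8\sigma_w^2)$. Hence $n\ge4\sigma_w^2\log p$.

**The term $K\sqrt{\log K}\log s$.** Put $u=1/(K\sqrt{\log K})$. Choose $S$ uniformly, and give every active feature the component $\mathbf 1\{x>1-u\}/(2u)$. Its gap is $1$, and its sub-Gaussian norm is $1/\big(2u\sqrt{\log(1+1/u)}\big)\le K$.

Call a column *silent* if it has no entry above $1-u$. If $n\le(\log s)/(4u)$, the columns are independently silent with probability at least $e^{-2un}\ge s^{-1/2}$. With probability at least $1-2e^{-\sqrt s}$, there is then both a silent active column and a silent inactive column.

Given the data and the nonsilent part of $S$, the rest of $S$ is uniform among the sets of silent columns of the right size. On the event above there are at least two such sets. The success probability is thus at most $1/2+2e^{-\sqrt s}<3/4$. Hence $n>\frac14K\sqrt{\log K}\log s$, and in particular $n\ge K$.

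**Reduction to $s\le n\le s^4$.** Suppose that $n>s^4$. Since $\log p\le s$, we have $s\log p\le n$ and $sK^{2/3}\log^{1/3}p\le(s^4)^{1/3}K^{2/3}\le n$. Both remaining bounds then hold.

An algorithm that succeeds with $n<s$ also succeeds with $n=s$, and the next bound rules this out for large $p$. We may therefore assume $s\le n\le s^4$, and we take the noise to be zero.

**The term $sK^{2/3}\log^{1/3}p$.** Use the construction behind (11). Draw the first $d=s-1$ components from (10) with $a=K/(2M)$. Given $X^0$, observing $Y$ is equivalent to observing $a\Psi\xi+v$.

Suppose that $\rho_i>0$. Rescaling the part of row $i$ orthogonal to the other rows gives a vector $w$ such that $a\Psi w$ is the $i$-th standard basis vector and $\|w\|=1/(a\rho_i)$. Given the other bits $v_{-i}$, the observation is then a function of $\xi+v_iw$.

By Lemma A.3, the observation carries at most $\pi^2/(a\rho_i)^2$ nats about $v_i$. It never carries more than $\log2$. Independence of the bits and Lemma A.2 now give
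$$I(v;Y\mid X^0)\le\sum_iI(v_i;Y\mid v_{-i},X^0)\le\frac{4\pi^2n}{a^2d}+0.01\le\frac{Cn^3}{K^2s^3}+0.01.$$
Combining this with (11) proves $n\ge c\,sK^{2/3}\log^{1/3}p$.

**The term $s\log(p/s)/\log\log p$.** We may assume $n\le s\log p$, so that $M\le C\log p$. Choose $S$ uniformly, and draw all $d=s$ components from (10) with $a=4/M$.

Let $E$ be the event that $\rho_i^2\ge s/4$ for all $i$. It depends only on $(X,S)$, and its probability is at least $0.99$ and the same for each $S$. Conditionally on $E$, the set $S$ is still uniform and the algorithm succeeds with probability at least $0.74$. Comparing with the unconditional law of $X$ also gives $I(S;X\mid E)\le\log(1/0.99)$.

Write $\mathsf h$ for differential entropy. Each $Y_i$ is a sum of $s$ independent terms in $[0,5]$, so its variance given $E$ is at most $Cs$. Hence $\mathsf h(Y\mid X,E)\le\frac n2\log(Cs)$.

The inequality of Zamir and Feder (1993) states that, if $\xi$ has i.i.d. coordinates of entropy $\mathsf h_0$ and $F$ has full row rank $n$, then $\mathsf h(F\xi)\ge n\mathsf h_0+\frac12\log\det(FF^\top)$. By Gram–Schmidt, $\det(\Psi\Psi^\top)\ge\prod_i\rho_i^2$. Taking $F=a\Psi$ gives $\mathsf h(Y\mid X,S,E)\ge n\log(ca\sqrt s)$.

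Subtracting the two entropy bounds gives $I(S;Y\mid X,E)\le n\log(CM)$. Fano's inequality now yields
$$0.74\log\binom ps-1\le n\log(CM)\le Cn\log\log p,$$
which proves the claim.

**Marginal scoring rules.** Let $\Phi$ be the standard normal distribution function. Put $f_k=(K/2)\Phi^{-1}$ for $k<s$, and $f_J=\Phi^{-1}$ with $J$ uniform on $\{s,\dots,p\}$. The function $\Phi^{-1}$ has gap $2\sqrt{2/\pi}$ and sub-Gaussian norm $\sqrt{8/3}$, so this model belongs to $\mathcal F(s,K)$.

When a marginal rule succeeds, $J$ is the best ranked feature among $s,\dots,p$. The rule therefore identifies $J$ without seeing the first $s-1$ columns. Without those columns, their components and $W$ together are Gaussian noise of variance $\tau^2=(s-1)K^2/4+\sigma_w^2$.

The information about $J$ is thus at most $\frac n2\log(1+\tau^{-2})\le n/(2\tau^2)$. Fano's inequality gives $n\ge\tau^2\log p$, as required. ∎
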